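# Distributed Model Predictive Consensus of Constrained Linear Agents: Exponential Convergence and Order-Optimal Cost with Bounded Negotiation

Claude

*Autonomous unpublished manuscript*

### Abstract

We study the receding horizon consensus problem of Keviczky and Johansson, in which disturbance-free linear agents with polyhedral constraints and quadratic costs negotiate a common output value while they move. The consensus equilibria are assumed to lie strictly inside the constraints, and the horizon must allow unconstrained steering to the origin. The earlier convergence theorem needs a number of negotiation cycles per sample that grows without bound. We show that a parallel proximal negotiation respects the constraints and converges to a single consensus point for every stepsize and under arbitrary finite delays, provided that no agent stops negotiating. One iteration per sample gives exponential convergence.

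On every known connected undirected graph $G$, with $K$ rounds of messages of unrestricted length per sample, suitable weights keep the closed-loop cost within a factor $O(1+r_G/K)$ of the centralized optimum. Here $r_G$ is the number of hops needed to approximate averaging. No deterministic distributed controller has a smaller worst-case order on any graph. For fixed $\varepsilon$, $O(r_G)$ rounds per sample bring the cost within $1+\varepsilon$ of the centralized finite-horizon value. The constants in these cost bounds depend only on $\varepsilon$ and on bounds for the individual agents.

## I. Introduction

Systems that must meet at a common output value usually have some freedom in where to meet. A good choice depends on the state, constraints and cost of every participant, so it has to be negotiated, and in feedback operation the time for negotiation is short. Keviczky and Johansson [1] combined the incremental subgradient negotiation of [2] with local model predictive control (MPC). Their main result, Theorem 2 of [1], states asymptotic convergence to the set of consensus equilibria when negotiations are interrupted. It requires every candidate point to be reachable by all agents within the horizon, a network-wide cost test at every sample, and an unboundedly growing number of cycles per sample.

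One line of later work solves a coupled problem accurately at each sample. Summers and Lygeros [3] use ADMM and leave stability under early stopping open. Bai et al. [4] prove asymptotic consensus for exact solutions and do not treat finite optimization errors. Köhler, Müller and Allgöwer [5] obtain stability and transient performance bounds, also for exact solutions. For regulation to a given setpoint, stability is known with a sufficiently large communication budget [6] and under bounded delays [7].

A second line gives each agent its own artificial reference, as in [8]. The closest results to ours are those of Hirche et al. [9] and Köhler, Müller and Allgöwer [10]. The latter prove asymptotic cooperation of nonlinear agents with one sequential pass per sample. They leave a rigorous treatment of delays open, and it is noted in [5] that it is unclear how to bound the performance of such sequential schemes. Han, Hou and Ong [11] handle periodic references, switching networks and bounded delays, using a reference protocol that runs independently of the plant states and tracking costs.

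Asymptotic consensus with bounded communication is therefore known. We add a convergence rate that survives arbitrary interruptions, and we determine how much bounded communication costs. We keep the agents and local problems of [1], under Assumptions 1 and 2 below, and replace the subgradient cycles by parallel proximal steps.

- Theorem 1 removes all three requirements of [1] listed above. It gives convergence to a single point whenever all agents keep iterating, and exponential convergence with one iteration per sample.
- Theorem 2 determines, up to constants, the best worst-case ratio of distributed to centralized cost on each known connected undirected graph, for deterministic controllers with unrestricted message length. The proposed scheme attains it.
- Theorem 3 shows, in the same model, that the closed-loop cost can be brought within $1+\varepsilon$ of the centralized finite-horizon value. The scheme of [1] lacks this property even when its negotiations converge fully.

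Section II states the problem and Section III the algorithm. Stability is proved in Section IV and the cost bounds in Section V. Section VI works out an example, and Section VII concludes.

## II. Problem Formulation

There are $N>1$ agents

$$
x^i_{t+1}=A^ix^i_t+B^iu^i_t,\qquad y^i_t=C^ix^i_t,\qquad x^i_t\in\mathcal X^i,\quad u^i_t\in\mathcal U^i, \tag{1}
$$

where $\mathcal X^i\subseteq\mathbb R^{n^i}$ and $\mathcal U^i$ are closed polyhedra. The consensus point is chosen from a compact convex set $\Theta\subset\mathbb R^p$ of diameter $\delta>0$. The prediction horizon is $T$. Norms are Euclidean or spectral.

*Assumption 1:* For each $i$ and $\theta\in\Theta$, the equations $x=A^ix+B^iu$, $C^ix=\theta$ have a unique solution $z^i_e(\theta)=(x^i_e(\theta),u^i_e(\theta))$. It lies in the interior of $\mathcal X^i\times\mathcal U^i$.

*Assumption 2:* When the constraints are ignored, every state of every agent can be steered to the origin in $T$ steps.

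Assumption 1 restates hypotheses (A1) and (A2) of [1]. Assumption 2 holds for controllable agents with $T\ge n^i$. It also follows from the reachability assumption of [1], if that holds on an open set of initial states.

With $Q^i,R^i\succ0$, the stage cost of agent $i$ is

$$
V^i(x,u,\theta)=(x-x^i_e(\theta))^{\mathsf T}Q^i(x-x^i_e(\theta))+(u-u^i_e(\theta))^{\mathsf T}R^i(u-u^i_e(\theta)). \tag{2}
$$

Its cost of reaching $\theta$ is

$$
\begin{aligned}
q^i(x,\theta)=\min_{u_0,\dots,u_{T-1}}\ &\sum_{k=0}^{T-1}V^i(x_k,u_k,\theta)\\
\text{subj. to}\ \ &x_{k+1}=A^ix_k+B^iu_k\in\mathcal X^i,\quad u_k\in\mathcal U^i,\\
&x_0=x,\quad x_T=x^i_e(\theta).
\end{aligned} \tag{3}
$$

We put $q^i=+\infty$ if (3) is infeasible or $\theta\notin\Theta$. The centralized problem of [1] is

$$
q^*(x)=\min_{\theta\in\Theta}\sum_{i=1}^Nq^i(x^i,\theta). \tag{4}
$$

We do not require (4) to be feasible. We admit all initial states in

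$$
\mathcal X_0=\prod_i\{x\in\mathcal X^i\mid q^i(x,\theta)<\infty\text{ for some }\theta\}.
$$

*Definition 1:* The *closed-loop cost* of a trajectory from $x_0$ is

$$
J(x_0)=\inf_{\theta\in\Theta}\sum_{t=0}^\infty\sum_{i=1}^NV^i(x^i_t,u^i_t,\theta). \tag{5}
$$

Its infimum over all trajectories satisfying (1) is $J_{\rm opt}(x_0)$. The *distance to consensus* $d(x)$ is given by $d(x)^2=\min_{\theta\in\Theta}\sum_i\|x^i-x^i_e(\theta)\|^2$.

The sum in (5) can be finite only if $\theta$ is the common limit of the outputs. Thus $J$ charges the whole transient against the point where the agents actually meet.

*Lemma 1:* There are positive constants $a<b$, $\ell$ and $\omega$ such that, with $\kappa=a/b$ and $\mu=a/\ell^2$, the following hold for all $i$, $x$, $u$ and $\theta\in\Theta$.

(a) $\|C^i\|\le\ell$, $\|[A^i-I\ \ B^i]\|\le\ell$, and $z^i_e$ is the restriction of a linear map of norm at most $\ell$.

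(b) $a\|(x,u)-z^i_e(\theta)\|^2\le V^i(x,u,\theta)\le b\|(x,u)-z^i_e(\theta)\|^2$.

(c) $q^i(x,\theta)$ is finite if $\|x-x^i_e(\theta)\|\le2\omega$. Whenever it is finite,

$$
a\|x-x^i_e(\theta)\|^2\le q^i(x,\theta)\le b\|x-x^i_e(\theta)\|^2 .
$$

(d) If $q^i(x,\theta)$ is finite and $u$ is the first optimal input in (3), then

$$
q^i(A^ix+B^iu,\theta)\le q^i(x,\theta)-V^i(x,u,\theta)\le(1-\kappa)q^i(x,\theta).
$$

(e) $q^i(x,\cdot)-\mu\|\cdot\|^2$ is convex and lower semicontinuous.

*Proof:* By uniqueness, the matrix of the equations in Assumption 1 has a left inverse. This gives (a). Part (b) and the lower bound in (c) follow from $Q^i,R^i\succ0$.

By Assumption 2, the error $x-x^i_e(\theta)$ can be removed in $T$ steps by an input correction that is linear in the error. The equilibria form a compact subset of the interior of the constraints, so this trajectory is admissible for errors of norm at most some $2\omega$.

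For the upper bound in (c) we use Hoffman's theorem [12]: for each matrix $W$ there is $c_W$ such that every $U'$ is within $c_W\|(WU'-g)_+\|$ of $\{U\mid WU\le g\}$, whenever this set is nonempty. The constraints of (3) have this form, with $W$ fixed and $g$ affine in $(x,\theta)$. The constant sequence $u^i_e(\theta)$ satisfies them when $x=x^i_e(\theta)$. Hence, if (3) is feasible, some feasible sequence differs from the constant one by at most a fixed multiple of $\|x-x^i_e(\theta)\|$. The predicted state errors obey a bound of the same kind. Enlarging $b$ gives (c).

For (d), shift the optimal sequence, append $u^i_e(\theta)$, and use $V^i\ge a\|x-x^i_e(\theta)\|^2\ge\kappa q^i$.

For (e), separate the term $(x-x^i_e(\theta))^{\mathsf T}Q^i(x-x^i_e(\theta))$ from $q^i$. The rest is a partial minimum of a jointly convex problem, so it is convex in $\theta$. The separated term minus $\mu\|\theta\|^2$ is convex on $\Theta$, because $\|\theta-\theta'\|\le\ell\|x^i_e(\theta)-x^i_e(\theta')\|$. Finally, the sublevel sets of $q^i(x,\cdot)$ are projections of compact sets. $\square$

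We call $a,b,\ell,\omega,\delta$ the *agent constants*. They are worst cases over individual agents, so they do not deteriorate with $N$ if the agents come from a fixed finite list of models. The first term of (5) and the open-loop solution of (4) show that

$$
a\,d(x_0)^2\le J_{\rm opt}(x_0)\le q^*(x_0). \tag{6}
$$

## III. Parallel Negotiation and Receding Horizon Implementation

Let $\Pi=I-\mathbf 1\mathbf 1^{\mathsf T}/N$. Choose any $\rho>0$, which acts as an inverse stepsize, and a symmetric $N\times N$ matrix $L$ with

$$
\gamma\Pi\preceq L\preceq\tfrac12\Pi\qquad\text{for some }\gamma>0. \tag{7}
$$

In particular $L\mathbf 1=0$. Agent $i$ starts from its own preferred point

$$
\theta^i(0)=\arg\min_\theta q^i(x^i_0,\theta). \tag{8}
$$

When it performs an iteration at sampling instant $t$, it uses its current state and computes

$$
\theta^i(k+1)=\arg\min_\theta\Big\{q^i(x^i_t,\theta)+\rho\Big\|\theta-\theta^i(k)+\sum_jL_{ij}\theta^j(k)\Big\|^2\Big\}. \tag{9}
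$$

This is a single convex MPC problem with an artificial reference [8]. For frozen states, (9) is the proximal decentralized gradient method, see [13].

---

**Algorithm 1** (agent $i$)

1. Compute (8), send it to every $j$ with $L_{ij}\ne0$, and set $k\leftarrow0$.
2. At each instant $t=0,1,\dots$:
   - Measure $x^i_t$.
   - Repeat finitely often, possibly not at all: if $\theta^j(k)$ has arrived from every $j$ with $L_{ij}\neq0$, compute (9), send it, and set $k\leftarrow k+1$.
   - Set $k^i_t=k$ and $\theta^i_t=\theta^i(k)$. Apply the first optimal input of (3) for $(x^i_t,\theta^i_t)$.

---

Waiting for iterates with the right index is the usual synchronizer rule [14]. Only the negotiation waits, while the controller acts at every sample.

*Definition 2:* The numbers $k^i_t$ form the *schedule*. It is *persistent* if $k^i_t\to\infty$ for all $i$. Put $k^-_t=\min_ik^i_t$ and $k^+_t=\max_ik^i_t$. The *spread* is $\Delta=\sup_t(k^+_t-k^-_t)$. The *epochs* of a persistent schedule begin at

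$$
t_0=0,\qquad t_{\nu+1}=\min\{t\mid k^-_t>k^+_{t_\nu}\}.
$$

The waiting rule gives $|k^i_t-k^j_t|\le1$ whenever $L_{ij}\ne0$. These pairs form a connected graph by (7), so $\Delta\le N-1$ whatever the delays. If the agents iterate in step and at least once per sample, then $\Delta=0$ and $t_\nu=\nu$.

*Remark 1:* On a connected undirected graph, $L$ may be the Laplacian divided by four times the largest degree. An iteration then needs one exchange between neighbors. On the directed cycle of [1], take $L=\Pi/2$. A token that carries the previous mean and the running sum of the new iterates implements one iteration per cycle.

## IV. Stability Analysis

### A. A Descent Function

Write $\boldsymbol\theta=(\theta^1,\dots,\theta^N)$ and let $N\times N$ matrices act blockwise on such vectors. Define

$$
S(x,\boldsymbol\theta)=\sum_iq^i(x^i,\theta^i),\qquad P(\boldsymbol\theta)=\rho\,\boldsymbol\theta^{\mathsf T}L\boldsymbol\theta,\qquad\Phi=S+P .
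$$

A sum of tracking and disagreement costs is also the Lyapunov function of [10]. From there we also take the idea of moving only the references of agents that are close to them.

*Lemma 2:* Let $S(x,\boldsymbol\theta)<\infty$, and let $\boldsymbol\theta^+$ result from applying (9) to $\boldsymbol\theta$ with states $x^i$. Then

$$
\Phi(x,\boldsymbol\theta^+)+\tfrac\rho2\|\boldsymbol\theta^+-\boldsymbol\theta\|^2\le\Phi(x,\boldsymbol\theta')+\rho\|\boldsymbol\theta'-\boldsymbol\theta\|^2\qquad\forall\boldsymbol\theta'\in\Theta^N, \tag{10}
$$

and

$$
\Phi(x,\boldsymbol\theta^+)\le\beta S(x,\boldsymbol\theta)+(1-s/2)P(\boldsymbol\theta), \tag{11}
$$

where

$$
s=\min\Big\{\frac{\omega}{\ell\delta},\ \frac{\gamma\rho}{2\rho+4b\ell^2}\Big\}\le\frac14,\qquad\beta=\frac2\kappa+\frac{\rho\delta^2}{a\omega^2}. \tag{12}
$$

*Proof:* Up to a term independent of $\boldsymbol\theta'$, the quantity $\|\boldsymbol\theta'-\boldsymbol\theta+L\boldsymbol\theta\|^2$ equals

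$$
\boldsymbol\theta'^{\mathsf T}L\boldsymbol\theta'+(\boldsymbol\theta'-\boldsymbol\theta)^{\mathsf T}(I-L)(\boldsymbol\theta'-\boldsymbol\theta).
$$

So $\boldsymbol\theta^+$ minimizes $\Phi(x,\boldsymbol\theta')+\rho(\boldsymbol\theta'-\boldsymbol\theta)^{\mathsf T}(I-L)(\boldsymbol\theta'-\boldsymbol\theta)$. Since $I/2\preceq I-L\preceq I$, (10) follows.

For (11), evaluate $S$ and $P$ at $(x,\boldsymbol\theta)$ unless indicated otherwise. Let $\bar\theta\in\Theta$ be the mean of the $\theta^i$, and let $v^i=\theta^i-\bar\theta$. Then $\|v^i\|\le\delta$ and $\|v\|^2\le P/(\rho\gamma)$.

Call agent $i$ *far* if $\|x^i-x^i_e(\theta^i)\|>\omega$. Put $w^i=v^i$ for far agents and $w^i=0$ for the others. A far agent has $q^i>a\omega^2$, so $\|w\|^2\le\delta^2S/(a\omega^2)$.

Take $\boldsymbol\theta'=\boldsymbol\theta-s(v-w)\in\Theta^N$. Far agents keep their references. For any other agent, $\|x^i-x^i_e(\theta'^i)\|\le\omega+s\ell\delta\le2\omega$, and Lemma 1(c) gives

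$$
q^i(x^i,\theta'^i)\le\tfrac2\kappa\,q^i(x^i,\theta^i)+2b\ell^2s^2\|v^i\|^2 .
$$

Since $L\mathbf 1=0$ and $P$ is convex,

$$
P(\boldsymbol\theta')=P\big((1-s)v+sw\big)\le(1-s)P+\rho\|w\|^2 .
$$

Also $\|\boldsymbol\theta'-\boldsymbol\theta\|\le s\|v\|$. The right side of (10) is therefore at most

$$
\beta S+(1-s)P+(\rho+2b\ell^2)s^2\|v\|^2 ,
$$

and the last term is at most $sP/2$ by (12). $\square$

*Lemma 3:* There is $c_0$, depending only on the agent constants, such that $\Phi(x_0,\boldsymbol\theta(0))\le c_0(1+\rho)d(x_0)^2$ for all $x_0\in\mathcal X_0$.

*Proof:* Let $\theta^\circ$ attain $d(x_0)$. Put $e^i=\|x^i_0-x^i_e(\theta^\circ)\|$ and $f^i=\|x^i_0-x^i_e(\theta^i(0))\|$. If $e^i\le\omega$, then (8) and Lemma 1(c) give $a(f^i)^2\le b(e^i)^2$. Otherwise $f^i\le e^i+\ell\delta\le(1+\ell\delta/\omega)e^i$. In both cases $f^i\le ce^i$ with $c=\max\{\kappa^{-1/2},1+\ell\delta/\omega\}$.

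Each $q^i(x^i_0,\theta^i(0))$ is finite, so $S\le bc^2d(x_0)^2$. Moreover $\|\theta^i(0)-\theta^\circ\|\le\ell(1+c)e^i$, so $P\le\frac\rho2\ell^2(1+c)^2d(x_0)^2$. $\square$

### B. Arbitrarily Interrupted Negotiations

*Theorem 1:* Let Assumptions 1 and 2 hold, let $L$ satisfy (7), and let $\rho>0$ and $x_0\in\mathcal X_0$. Under any schedule, all problems solved in Algorithm 1 are feasible and the constraints in (1) hold. If the schedule is persistent, there is $\theta_\infty\in\Theta$ such that

$$
\sum_{i=1}^N\Big(\|(x^i_t,u^i_t)-z^i_e(\theta_\infty)\|^2+\|\theta^i_t-\theta_\infty\|^2\Big)\le c\,\lambda^\nu d(x_0)^2\qquad\forall\nu\ge0,\ t\ge t_\nu. \tag{13}
$$

The constants $c$ and $\lambda\in(0,1)$ depend only on the agent constants, $\rho$, $\gamma$ and $\Delta$. With one iteration by every agent at every sample, (13) holds with $\nu=t$ and $\Delta=0$.

*Proof:* *Feasibility.* The value of $q^i$ at the current state and reference is finite initially. It stays finite under (9), since the old reference is a candidate, and under a control step, by Lemma 1(d). The minimizers exist by Lemma 1(e). The constraints in (1) follow from those in (3).

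*Descent.* We compare the agents at equal iteration index rather than at equal time. Let $x^i(k)$ be the state that agent $i$ used to compute $\theta^i(k)$, and put $\Phi_k=\Phi(x(k),\boldsymbol\theta(k))$. The set $I^i_k=\{t\mid k^i_t=k\}$ is a finite, possibly empty interval, and the inputs applied during it take $x^i(k)$ to $x^i(k+1)$. By Lemma 1(d),

$$
D^i_k:=q^i(x^i(k),\theta^i(k))-q^i(x^i(k+1),\theta^i(k))\ge\sum_{t\in I^i_k}V^i(x^i_t,u^i_t,\theta^i_t)\ge0. \tag{14}
$$

Applying (10) with $x=x(k+1)$ and $\boldsymbol\theta'=\boldsymbol\theta=\boldsymbol\theta(k)$ gives

$$
\Phi_k-\Phi_{k+1}\ge\sum_iD^i_k+\tfrac\rho2\|\boldsymbol\theta(k+1)-\boldsymbol\theta(k)\|^2 . \tag{15}
$$

*Contraction.* Fix $t$, and put $m=k^-_t$ and $n=k^+_t$. For agent $i$, let $l$ be the largest index not exceeding $n$ with $I^i_l\ne\emptyset$. Then $l\ge k^i_t\ge m$ and $x^i(n+1)=x^i(l+1)$. At least one control step used $\theta^i(l)$, so

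$$
D^i_l\ge\kappa\,q^i(x^i(l),\theta^i(l))\ge\kappa\,q^i(x^i(l+1),\theta^i(l))\ge\kappa a\|x^i(n+1)-x^i_e(\theta^i(l))\|^2 .
$$

The value $q^i(x^i(n+1),\theta^i(n))$ is finite and $n-l\le\Delta$. Lemma 1(c) and the Cauchy–Schwarz inequality yield

$$
q^i(x^i(n+1),\theta^i(n))\le\frac2{\kappa^2}D^i_l+2b\ell^2\Delta\sum_{k=m}^{n-1}\|\theta^i(k+1)-\theta^i(k)\|^2 .
$$

Sum over $i$ and use (15). With $\eta=2/\kappa^2+4b\ell^2\Delta/\rho$, we obtain

$$
S(x(n+1),\boldsymbol\theta(n))\le\eta(\Phi_m-\Phi_{n+1}).
$$

Since $P(\boldsymbol\theta(n))\le\Phi_m$, (11) gives $\Phi_{n+1}\le\beta\eta(\Phi_m-\Phi_{n+1})+(1-s/2)\Phi_m$. That is,

$$
\Phi_{n+1}\le\lambda\Phi_m,\qquad\lambda=1-\frac{s}{2(1+\beta\eta)} .
$$

Put $m_\nu=k^-_{t_\nu}$. As $m_{\nu+1}\ge k^+_{t_\nu}+1$, it follows that

$$
\Phi_{m_\nu}\le\lambda^\nu\Phi_0. \tag{16}
$$

*Convergence.* Let $e^i_t=\|(x^i_t,u^i_t)-z^i_e(\theta^i_t)\|$, so that $a(e^i_t)^2\le q^i(x^i_t,\theta^i_t)$. By Lemma 1(d) and $1-\sqrt{1-\kappa}\ge\kappa/2$,

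$$
\sum_{t\in I^i_k}e^i_t\le\frac2{\kappa\sqrt a}\,q^i(x^i(k),\theta^i(k))^{1/2}.
$$

For $t_\nu\le t<t_{\nu+1}$ we have $k^-_t\le k^+_{t_\nu}$, and hence $m_\nu\le k^i_t\le m_\nu+2\Delta$. Put $\sigma^i_\nu=\sum_{t\ge t_\nu}e^i_t$. The triangle inequality in $\mathbb R^N$ and (16) give

$$
\|\sigma_\nu\|\le\frac2{\kappa\sqrt a}\sum_{\nu'\ge\nu}\ \sum_{k=m_{\nu'}}^{m_{\nu'}+2\Delta}\Phi_k^{1/2}\le\frac{2(2\Delta+1)}{\kappa\sqrt a\,(1-\sqrt\lambda)}\,(\lambda^\nu\Phi_0)^{1/2}. \tag{17}
$$

By Lemma 1(a), $\|x^i_{t+1}-x^i_t\|\le\ell e^i_t$. Thus $x^i_t$ has a limit $x^i_\infty$, and $\|x^i_t-x^i_\infty\|\le\ell\sigma^i_\nu$ for $t\ge t_\nu$. Let $\theta^i_\infty=C^ix^i_\infty$. For $t\ge t_\nu$,

$$
\|\theta^i_t-\theta^i_\infty\|\le\ell\|x^i_e(\theta^i_t)-x^i_\infty\|\le\ell(1+\ell)\sigma^i_\nu .
$$

In particular $\theta^i_\infty\in\Theta$, and $\|(x^i_t,u^i_t)-z^i_e(\theta^i_\infty)\|\le(1+\ell^2+\ell^3)\sigma^i_\nu$.

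It remains to show that the limits agree. By (15), $\|\theta^i_{t_\nu}-\theta^i(m_\nu)\|\le\Delta(2\Phi_{m_\nu}/\rho)^{1/2}\to0$. By (7), $\|\Pi\boldsymbol\theta(m_\nu)\|^2\le\Phi_{m_\nu}/(\rho\gamma)\to0$. So all $\theta^i_\infty$ equal one point $\theta_\infty$, and (13) follows from (17) and Lemma 3. $\square$

*Remark 2:* In [1] the references are forced to approach the minimizer $\theta^*_t$ of (4) at $x_t$ by running more and more cycles. Here this is a consequence. For large $t$, Lemma 1(c) gives

$$
a\sum_i\|x^i_t-x^i_e(\theta^*_t)\|^2\le q^*(x_t)\le b\sum_i\|x^i_t-x^i_e(\theta_\infty)\|^2 ,
$$

so $\|\theta^i_t-\theta^*_t\|^2$ decays at the rate in (13).

*Remark 3:* Linearity enters the proof of Theorem 1 only through Lemma 1. The proof therefore applies to nonlinear agents with Lipschitz dynamics, state-to-output maps and equilibrium maps, provided that properties (b)–(d) hold and the minima in (3), (8) and (9) are attained.

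## V. Closed-Loop Cost Analysis

### A. Communication Model

The agents now communicate over a known connected undirected graph $G$. In one round, each agent may send a message of any length to each neighbor. There are $K>0$ rounds per sample, meaning that $\lfloor K(t+1)\rfloor$ rounds are completed before $u_t$ is applied.

*Definition 3:* A *$K$-round controller* specifies each $u^i_t$ as a Borel function of the initial states of the agents within distance $K(t+1)$ of $i$.

This covers all deterministic protocols, including nonlinear and time-varying ones with unlimited memory and full knowledge of all models.

*Definition 4:* A map $F$ with values in $\mathbb R^N$ is *$r$-local* if $F_i(\xi)$ depends only on those $\xi_j$ with $\operatorname{dist}(i,j)\le r$. The *averaging radius* $r_G$ is the least integer $r$ for which some symmetric $r$-local matrix $L$ satisfies (7) with $\gamma=1/4$.

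Note that $r_G\ge1$, and that $r_G$ and $L$ can be found offline from semidefinite feasibility problems. The consensus number of [15] is a related quantity for exact averaging. The following estimates use the standard polynomial arguments of [16] and [17].

*Proposition 1:* Let $\chi$ be the ratio of the largest to the smallest nonzero Laplacian eigenvalue of $G$. For nonempty node sets $\mathcal N_1,\mathcal N_2$ of sizes $N_1,N_2$,

$$
\frac{\operatorname{dist}(\mathcal N_1,\mathcal N_2)}{1+\log_2\big(N/\sqrt{N_1N_2}\big)}\le r_G\le\min\{\operatorname{diam}G,\lceil\sqrt\chi\,\rceil\}.
$$

*Proof:* The choice $L=\Pi/2$ gives $r_G\le\operatorname{diam}G$. A scaled Chebyshev polynomial $\pi$ of degree $m=\lceil\sqrt\chi\,\rceil$ has $\pi(0)=1$ and $|\pi|\le2e^{-2m/\sqrt\chi}<1/3$ on the nonzero spectrum of the Laplacian $\mathcal L$. Then $L=\frac38(I-\pi(\mathcal L))$ is admissible and $m$-local.

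If $L$ attains $r_G$, then $\|(I-2L)^m-\mathbf 1\mathbf 1^{\mathsf T}/N\|\le2^{-m}$. The entries of $(I-2L)^m$ indexed by $\mathcal N_1\times\mathcal N_2$ thus sum to at least $N_1N_2/N-2^{-m}\sqrt{N_1N_2}$. This is positive once $2^m>N/\sqrt{N_1N_2}$, and then $\operatorname{dist}(\mathcal N_1,\mathcal N_2)\le mr_G$. $\square$

On a cycle, $r_G$ has order $N$. On bounded-degree expanders it is bounded, although the diameter grows. On a complete binary tree it has order $\log N$, although $\sqrt\chi$ has order $\sqrt N$.

### B. Order-Optimal Cost

We compare distributed with centralized control by a worst-case cost ratio, a criterion used for limited model information in [18].

*Theorem 2:* Let Assumptions 1 and 2 hold. There are $c_1,c_2>0$, depending only on the agent constants, such that the following hold for every connected undirected $G$ and every $K>0$.

(a) Algorithm 1, with $\rho=1$, a matrix $L$ attaining $r_G$, and $k^i_t=\lfloor K(t+1)/r_G\rfloor$, is a $K$-round controller. It satisfies

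$$
J(x_0)\le c_1\Big(1+\frac{r_G}K\Big)J_{\rm opt}(x_0)\qquad\forall x_0\in\mathcal X_0 .
$$

(b) If any $K$-round controller satisfies $J(x_0)\le\Gamma q^*(x_0)$ on a neighborhood of some consensus equilibrium, then

$$
\Gamma\ge c_2\Big(1+\frac{r_G}K\Big).
$$

By (6), part (b) also holds with $J_{\rm opt}$ in place of $q^*$.

Part (b) rests on the fact that nonlinear local maps cannot average much better than linear ones. Olshevsky and Tsitsiklis [19] reduce smooth averaging protocols to linear ones by differentiation. Our controllers need not be continuous, so we use Gaussian projection instead, in the spirit of Radner's team theorem [20].

*Lemma 4:* Let $\tau>0$ and let $F:[-\tau,\tau]^N\to\mathbb R^N$ be Borel and $r$-local. Suppose that, for some $c$ and all $\xi$,

$$
\|\Pi F(\xi)\|^2\le\tfrac1{200}\|\Pi\xi\|^2,\qquad\|F(\xi)-\xi\|\le c\|\Pi\xi\| . \tag{18}
$$

Then $r_G\le4r$.

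*Proof:* *Linearization.* Extend $F$ to $\mathbb R^N$ by $F(\xi)=\xi+F(\hat\xi)-\hat\xi$, where $\hat\xi$ is $\xi$ clipped coordinatewise to $[-\tau,\tau]$. The extension is $r$-local. Since $\|\Pi\xi\|^2=\frac1{2N}\sum_{i,j}(\xi_i-\xi_j)^2$, clipping does not increase $\|\Pi\xi\|$. The second bound in (18) therefore holds everywhere, and so does $\|\Pi F(\xi)\|\le(1+c)\|\Pi\xi\|$.

Fix $\Sigma\succeq0$ of trace one and $\Lambda>0$. Let $\xi$ be a centered Gaussian vector with covariance $\Sigma+\Lambda^2\mathbf 1\mathbf 1^{\mathsf T}$, so that $\mathbb E\|\Pi\xi\|^2\le1$. Put $Y=F(\alpha\xi)/\alpha$. By dominated convergence, for small enough $\alpha>0$,

$$
\mathbb E\|\Pi Y\|^2\le\tfrac1{200}+\tfrac1\Lambda,\qquad\mathbb E\|Y-\xi\|^2\le c^2. \tag{19}
$$

In the space of square-integrable random variables, let $\mathcal H$ be the span of all $\xi_j$. Let $\mathcal H_i$ be the span of those with $\operatorname{dist}(i,j)\le r$. An element of $\mathcal H$ orthogonal to $\mathcal H_i$ is centered and, by Gaussianity, independent of $\mathcal H_i$. It is thus orthogonal to $Y_i$. Consequently the orthogonal projection of $Y_i$ onto $\mathcal H$ lies in $\mathcal H_i$.

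The componentwise projection of $Y$ is therefore $M\xi$ for an $r$-local matrix $M$. Projection is linear, does not increase mean squares, and fixes $\xi$. So (19) holds with $M\xi$ in place of $Y$, which gives

$$
\|\Pi M\Sigma^{1/2}\|_{\rm F}^2\le\tfrac1{200}+\tfrac1\Lambda,\qquad\|M\mathbf 1-\mathbf 1\|\le c/\Lambda ,
$$

where $\|\cdot\|_{\rm F}$ is the Frobenius norm.

Let $\mathcal M$ be the affine set of $r$-local matrices that fix $\mathbf 1$. Subtracting $\operatorname{diag}(M\mathbf 1-\mathbf 1)$ puts $M$ in $\mathcal M$ and changes $\|\Pi M\Sigma^{1/2}\|_{\rm F}$ by at most $c/\Lambda$. Letting $\Lambda\to\infty$ gives

$$
\inf_{M\in\mathcal M}\operatorname{tr}(\Pi M\Sigma M^{\mathsf T}\Pi)\le\tfrac1{200}\qquad\text{for every }\Sigma .
$$

*One matrix for all covariances.* By Sion's theorem [21], infimum and supremum may be exchanged for a continuous convex-concave function on a product of convex sets, one of which is compact. The trace above is convex in $M$ and linear in $\Sigma$, and its maximum over the compact set of admissible $\Sigma$ is $\|\Pi M\|^2$. Hence some $M\in\mathcal M$ has $\|\Pi M\|\le1/10$.

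*Symmetrization.* The matrix $H=(I-M)^{\mathsf T}(I-M)$ is $2r$-local, and

$$
H=(\Pi-\Pi M)^{\mathsf T}(\Pi-\Pi M)+gg^{\mathsf T},\qquad g=(I-M)^{\mathsf T}\mathbf 1/\sqrt N .
$$

Both terms annihilate $\mathbf 1$. On $\mathbf 1^\perp$ the first has its spectrum in $[0.81,1.21]$. By interlacing, the eigenvalues of $H$ on $\mathbf 1^\perp$ are at least $0.81$, and all except possibly the largest one, $\bar z$, are at most $1.21$.

Put $\phi=\max\{\bar z-1,0\}/\bar z^2\in[0,1/4]$. The polynomial $z-\phi z^2$ maps $[0.81,1.21]$ into $[0.64,1.21]$, and it maps $\bar z$ to $\min\{\bar z,1\}$. Thus $L=0.4(H-\phi H^2)$ is $4r$-local and satisfies (7) with $\gamma=1/4$. $\square$

*Proof of Theorem 2:* (a) Relaying delivers all iterates needed in (9) within $r_G$ rounds, so the schedule can be implemented. It has $\Delta=0$ and $t_{\nu+1}-t_\nu\le\lceil r_G/K\rceil$. Summing (13), with $\rho=1$ and $\gamma=1/4$, gives

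$$
J(x_0)\le\frac{bc}{1-\lambda}\Big\lceil\frac{r_G}K\Big\rceil d(x_0)^2 .
$$

Now use (6).

(b) Since $\Theta$ is convex and $\delta>0$, it contains arbitrarily short segments near the given consensus point. Choose one, with midpoint $\theta_c$, unit direction $v$ and half-length $\tau\le\omega/\ell$, so that all states

$$
x^i_0=x^i_e(\theta_c+\xi_iv),\qquad\xi\in[-\tau,\tau]^N,
$$

lie in the given neighborhood. Using the mean of the points $\theta_c+\xi_iv$ in (4), Lemma 1(c) gives $q^*(x_0)\le b\ell^2\|\Pi\xi\|^2$. So $J(x_0)$ is finite, and the outputs have a common limit $\theta_\infty$.

Let $f_t(\xi)\in\mathbb R^N$ have entries $v^{\mathsf T}(y^i_t-\theta_c)$, and let $\zeta=v^{\mathsf T}(\theta_\infty-\theta_c)$. The map $f_t$ is $Kt$-local and $f_0(\xi)=\xi$. Moreover,

$$
\sum_{t\ge0}\|f_t(\xi)-\zeta\mathbf 1\|^2\le\frac{\ell^2}aJ(x_0)\le\Gamma'\|\Pi\xi\|^2,\qquad\Gamma'=\frac{\ell^4\Gamma}\kappa .
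$$

The term $t=0$ shows that $\Gamma'\ge1$ and $\|\xi-\zeta\mathbf 1\|\le\sqrt{\Gamma'}\|\Pi\xi\|$.

Let $F$ be the average of $f_t$ over $0\le t<\lceil200\Gamma'\rceil$. It is $200K\Gamma'$-local, and convexity gives $\|F(\xi)-\zeta\mathbf 1\|^2\le\|\Pi\xi\|^2/200$. Hence (18) holds with $c=1+\sqrt{\Gamma'}$, and Lemma 4 gives $r_G\le800K\Gamma'$. Together with $\Gamma'\ge1$, this proves (b) with $c_2=\kappa/(801\ell^4)$. $\square$

### C. Near-Centralized Cost

To bring the ratio close to one, we negotiate mostly at the start, which reverses the allocation of effort in [1].

*Theorem 3:* Let Assumptions 1 and 2 hold, let $L$ attain $r_G$, and let $\rho\ge2$. With $\beta$ from (12), put

$$
n=\lceil2(1+\rho/\mu)\ln\rho\rceil,\qquad h=\lceil\kappa^{-1}\ln(2\beta)\rceil .
$$

Let every agent perform $n$ iterations at $t=0$, one at each of the instants $h,2h,\dots$, and no others. Then, for all $x_0\in\mathcal X_0$ with $q^*(x_0)<\infty$,

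$$
J(x_0)\le\Big(1+c_3\sqrt{\frac{\ln\rho}\rho}\Big)q^*(x_0), \tag{20}
$$

where $c_3$ depends only on the agent constants. In particular, for $0<\varepsilon\le1/2$, the factor $1+\varepsilon$ is achieved with $K=O(\varepsilon^{-2}\ln^2(1/\varepsilon))\,r_G$ rounds per sample.

*Proof:* We use the notation of the proof of Theorem 1. Let $\theta^*$ solve (4) at $x_0$, and put $\alpha=\mu/(\mu+\rho)$. For $k<n$ the states are frozen at $x_0$. Apply (10) with $\theta'^i=(1-\alpha)\theta^i(k)+\alpha\theta^*$. By Lemma 1(e),

$$
\Phi_{k+1}\le(1-\alpha)\Phi_k+\alpha q^*(x_0)+\big(\rho\alpha^2-\mu\alpha(1-\alpha)\big)\sum_i\|\theta^i(k)-\theta^*\|^2 ,
$$

and the last coefficient is zero. Since $(1-\alpha)^n\le\rho^{-2}$, Lemma 3 and (6) give

$$
\Phi_n\le q^*(x_0)+\rho^{-2}\Phi_0\le\Big(1+\frac{2c_0}{a\rho}\Big)q^*(x_0). \tag{21}
$$

For $k\ge n$, each reference is held for $h$ samples, and $\beta(1-\kappa)^h\le1/2$. Lemma 1(d) and (11) then give $\Phi_{k+1}\le(1-s/2)\Phi_k$. By (15) and $1-\sqrt{1-s/2}\ge s/4$,

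$$
\|\boldsymbol\theta(k)-\mathbf 1\otimes\theta_\infty\|\le\sum_{j\ge k}\Big(\frac{2\Phi_j}\rho\Big)^{1/2}\le\frac4s\Big(\frac{2\Phi_k}\rho\Big)^{1/2}.
$$

Squaring and summing over time gives

$$
\sum_{t,i}\|\theta^i_t-\theta_\infty\|^2\le\frac{64h}{s^3\rho}\Phi_n .
$$

By (14) and (15), we also have $\sum_{t,i}V^i(x^i_t,u^i_t,\theta^i_t)\le\Phi_n$. As $(V^i)^{1/2}$ is a norm of $(x,u)-z^i_e(\theta)$, Minkowski's inequality yields

$$
J(x_0)^{1/2}\le\Phi_n^{1/2}\Big(1+8\ell\sqrt{\frac{bh}{s^3\rho}}\Big).
$$

For $\rho\ge2$ and $\gamma=1/4$, (12) bounds $s$ from below and $h/\ln\rho$ from above in terms of the agent constants. With (21), this proves (20).

The schedule needs at most $nr_G$ rounds per sample. Taking $\rho$ to be a large enough multiple of $\varepsilon^{-2}\ln(1/\varepsilon)$ gives the last claim. $\square$

*Remark 4:* By Theorem 2(b), the factor $1+\varepsilon$ requires $K\ge c_2r_G/(1+\varepsilon)$. For fixed $\varepsilon$ and fixed agent constants, a budget of order $r_G$ is thus necessary and sufficient on every connected undirected graph. We do not claim that the dependence on $\varepsilon$ is optimal.

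## VI. Example of Two Integrators

This example shows that (20) does not follow from solving (4) accurately at every sample. Take two unconstrained agents $x^i_{t+1}=x^i_t+u^i_t$, $y^i_t=x^i_t$, with $\Theta=[-1,2]$, $T\ge2$ and $x_0=(1,0)$. The weights are $(Q^1,R^1)=(w,1)$ and $(Q^2,R^2)=(1,w)$.

First let $w=0$. Then $q^1=(x^1-\theta)^2/T$ with first input $(\theta-x^1)/T$, and $q^2=(x^2-\theta)^2$ with first input $\theta-x^2$. Problem (4) has the solution $\theta^*_t=(x^1_t+Tx^2_t)/(T+1)$, and $q^*(x_0)=1/(T+1)$. The fully converged scheme of [1] applies

$$
u^2_t=-u^1_t=\frac{x^1_t-x^2_t}{T+1}.
$$

The agents therefore meet at $1/2$, although they first agreed on $1/(T+1)$. The cost of the second agent alone is

$$
\frac14\sum_{t\ge0}\Big(\frac{T-1}{T+1}\Big)^{2t}=\frac{(T+1)^2}{16T}>\frac{(T+1)^2}{16}\,q^*(x_0).
$$

The local problems remain strictly convex at $w=0$, so the gains and these geometric sums are continuous in $w$. Hence $J(x_0)>(T+1)^2q^*(x_0)/16$ for all small $w>0$. For $T=100$ the ratio exceeds $637$. This does not contradict [1], which makes no claim about closed-loop cost. For the same agents, Theorem 3 gives a ratio of at most $1+\varepsilon$ once $\rho$ is large enough.

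## VII. Conclusions

Under Assumptions 1 and 2, a parallel proximal negotiation brings constrained linear agents to a single consensus point under every persistent schedule, and does so exponentially with one iteration per sample. On each known connected undirected graph, the best worst-case cost ratio of deterministic $K$-round controllers has order $1+r_G/K$, and the scheme attains it. The analysis assumes exact models and exact local solutions, and the cost bounds allow long messages. Disturbances, bandwidth limits and the optimal dependence on $\varepsilon$ in Theorem 3 are not treated here.
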